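# Structuring Causal Trees from Inconsistent Tests

Claude

*Autonomous unpublished manuscript*

A tree of hidden causes can be assembled from $O(n\log n)$ tests on quadruples of its $n$ visible variables, provided that its degree is bounded and every test is answered correctly. This paper removes the second proviso for trees whose internal nodes have degree three. Each quadruple carries an arbitrary fixed answer naming one of its three pairings, and a tree is judged by how many of the $\binom n4$ answers it violates. We give a randomized procedure whose tree violates at most $(1+\varepsilon)\,\mathrm{OPT}+1/n$ answers in expectation, where OPT is the minimum over all such trees. It makes $O(n\log n\log(1/\varepsilon))+\varepsilon^{-O(1)}n$ tests in expectation, and for fixed $\varepsilon$ its expected time is $O(n\log^2 n)$. For $1/n\le\varepsilon\le1/10$, every procedure with this guarantee needs $\Omega(n\log n\log(1/\varepsilon))$ tests. The upper bounds also hold for fitting rooted binary trees to triplets and for ranking from inconsistent comparisons.

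## 1. INTRODUCTION: HIDDEN CAUSES, CONFLICTING EVIDENCE, AND THE PRICE OF ROBUSTNESS

A causal explanation is seldom abandoned because a few observations contradict it. A physician who groups symptoms into syndromes expects exceptions and looks for a grouping that leaves few of them. Nor does the physician inspect every combination of symptoms first. A computational account of this activity should therefore tolerate evidence that fits no model, and it should consult very little of that evidence.

Pearl and Tarsi (1986) met the second demand. They showed that when binary variables are the leaves of a tree of binary hidden causes, the way any four of them are paired can be read from an equality among their correlations. They also showed that $O(n\log n)$ such tests determine a tree of bounded degree. For estimated correlations they suggested choosing the pairing whose equality comes closest to holding, but reported that early mistakes then spoil the structure. They expected the remedy, checking each decision against many others, to be expensive. Their paper ends by asking how approximate causal modeling can be made both sound and efficient.

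We answer this question for the topology of the tree, measuring fit by the number of violated tests. Nothing is assumed about the answers. They may come from a small sample, from a distribution that is not tree decomposable, or from an adversary who fixes them in advance, and repeating a test returns the same answer. For every fixed $\varepsilon$, we show that $O(n\log n)$ tests still suffice to come within a factor $1+\varepsilon$ of the best tree, in expectation and up to an additive $1/n$. The comparison is made on all $\binom n4$ answers, although almost none of them are read. In the leading term, robustness costs a factor of order $\log(1/\varepsilon)$, and this factor is necessary.

When all answers are supplied, the task is known as *minimum quartet inconsistency* and is NP-hard (Berry *et al.*, 1999). Jiang *et al.* (2001) approximate the number of satisfied answers, which leaves an additive error $\varepsilon n^4$. For the number of violated answers, the best polynomial-time ratio we have found in the literature is $O(n^2)$ (Jiang *et al.*, 2000). Lin (2026a, 2026b) treats the testing of consistency and exact subexponential algorithms. Procedures with $O(n\log n)$ tests are known when errors are independent and random (Brown and Truszkowski, 2010; Emamjomeh-Zadeh and Kempe, 2018). Under random errors, $O(n)$ sampled tests recover any fixed fraction, short of all, of the pairings (Arvanitakis *et al.*, 2026). Errors caused by estimated correlations, however, are not independent: one poor estimate enters about $n^2/2$ tests.

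The closest earlier work concerns ranking. Random pivoting gives a constant factor there (Ailon *et al.*, 2008), and Kenyon-Mathieu and Schudy (2007) gave an approximation scheme. Ailon (2012) obtained the factor $1+\varepsilon$ from $O(\varepsilon^{-6}n\log^5n)$ comparisons, and Ailon *et al.* (2014) lowered the exponents while retaining extra logarithmic factors. Our result removes those factors. We borrow from Kenyon-Mathieu and Schudy the plan of dividing a problem at random until its errors are dense enough for an additive approximation. Our searches use the selective sampling rule of Cohn *et al.* (1994), and Lemma 2 bounds what Hanneke (2007) calls a disagreement coefficient.

Section 2 defines the problem and its subproblems. Section 3 describes what random triplets reveal about a tree. Section 4 presents the procedure and its guarantee, Section 5 proves the lower bound, and Section 6 discusses limitations. The remaining proofs are in two appendices.

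## 2. PROBLEM DEFINITION AND NOMENCLATURE

Unless stated otherwise, trees are unrooted and their internal nodes have degree three. This excludes no tree-decomposable distribution, since a hidden cause of higher degree can be replaced by several copies of itself. A tree divides each *quartet* (set of four leaves) into two pairs joined by disjoint paths. A *test* on a quartet returns a fixed one of its three pairings. The *cost* of a tree is the number of quartets on which it disagrees with the test, and OPT is the least cost. Throughout, $C$ denotes absolute constants.

### 2.1. Instances

An *instance* $I$ is a partition of the leaves into $m$ *blocks*, where block $x$ has size $w_x$. A quartet is *live* in $I$ if it meets four different blocks. A tree for $I$ has the blocks as its leaves, and its cost is the number of live quartets it violates. To test four blocks, we draw a fresh uniform member of each and test these members.

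The initial instance consists of $n$ singletons. For the corollary in Section 4, we allow it to contain also one or two blocks of size $n^6$.

Assume $m\ge4$. Let $e_k$ be the $k$th elementary symmetric polynomial of the sizes, and put $U=e_3$ and $V=e_4$. Thus $V$ counts the live quartets. For triplets $\tau$ and quartets $q$ of blocks, define
$$\mu(\tau)=\frac1U\prod_{x\in\tau}w_x,\qquad \nu(q)=\frac1V\prod_{x\in q}w_x,\qquad \lambda_x=\frac{w_xU}{V}.$$
Random triplets and quartets are always drawn independently from $\mu$ and $\nu$. We have $\nu(\tau\cup\{x\})=\lambda_x\mu(\tau)$ for $x\notin\tau$. Together with Newton's inequality $e_2e_4\le e_3^2$, this gives
$$\mu(\tau\ni x)\le\lambda_x,\qquad \nu(q\ni x)\le\lambda_x,\qquad \nu(q\ni x,y)\le\lambda_x\lambda_y\quad(x\ne y). \tag{1}$$
We write $\lambda(X)=\sum_{x\in X}\lambda_x$.

Let $M_i$ be the total size outside the $i$ largest blocks, and put $M=M_2$. Counting ordered tuples for the lower bound and sorted tuples for the upper bound,
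$$\frac{M_0\cdots M_{k-1}}{k!}\le e_k\le M_0\cdots M_{k-1},\qquad\text{so}\qquad \frac V6\le UM_3\le24V. \tag{2}$$
Merging blocks never increases any $M_i$.

For each instance we fix an optimal tree $T^*$, of cost $\mathrm{OPT}(I)=\eta V$.

### 2.2. Centers and error rates

The *center* of a triplet $\tau$ in a tree $T$ is the node where the paths between its members meet. The *mass* of a set of nodes is the probability that it contains the center of a random triplet. For an edge $f$, let $\operatorname{leg}(f,\tau)$ be the member of $\tau$ lying in the same branch at the center as $f$.

To *test $x$ on $\tau$* is to test $\tau\cup\{x\}$ and record the member $a(x,\tau)$ paired with $x$. If $x\in\tau$, we set $a(x,\tau)=x$. Define
$$c_x(f)=\Pr[x\notin\tau\text{ and }a(x,\tau)\ne\operatorname{leg}(f,\tau)],$$
and let $\eta_x(T)$ be the value of $c_x$ at the edge incident to $x$. Then
$$\sum_x\lambda_x\eta_x(T)=4\operatorname{cost}(T)/V. \tag{3}$$
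Moving $x$ to $f$ changes the cost by $V\lambda_x(c_x(f)-\eta_x(T))$. Hence, in $T^*$, the rate $\eta_x:=\eta_x(T^*)$ equals $\min_f c_x(f)$.

Several blocks $x\in X$ can be moved at once, by attaching a copy of each to an edge $f_x$ and then deleting the originals. The effects of the separate moves add exactly on quartets with at most one member in $X$. On a quartet with $j\ge2$ members in $X$, the discrepancy is at most $j+1\le3\binom j2$. The increase in cost, divided by $V$, is therefore at most
$$\sum_{x\in X}\lambda_x\bigl(c_x(f_x)-\eta_x(T)\bigr)+3\,\mathbb E_q\binom{|q\cap X|}{2}. \tag{4}$$
By (1), the last term is at most $2\lambda(X)^2$.

### 2.3. Splits

Choose some internal nodes of a tree as *cut nodes*. They divide the edges into *regions*, two edges sharing a region when no cut node separates them. Every other internal node is *interior* to one region. The mass of a region means the mass of its interior nodes.

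Each region is a subtree and defines a coarser instance $I_j$. This instance has one block for each end of the region, consisting of all leaves at or beyond that end. The mass of the region is $U_j/U$. We call the family of the $I_j$ a *split* and its members the *parts*. It depends only on how each cut node divides the blocks into three branches. Gluing together arbitrary trees for the parts produces exactly the trees that have nodes with these divisions; such trees *respect* the split.

A quartet is *decided* if some cut node has at most two of its members in each branch. Its pairing is then the same in all trees respecting the split. Every other live quartet is live in exactly one part. So the least cost of a tree respecting the split is
$$\zeta V=(\text{cost on the decided quartets})+\sum_j\mathrm{OPT}(I_j). \tag{5}$$
We call $(\zeta-\eta)V$ the *loss* of the split. With no cut nodes, $\zeta=\eta$.

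## 3. RANDOM TRIPLETS AND THEIR CENTERS

Fix a list of triplets $\tau_1,\dots,\tau_N$, and call their members *sample blocks*. The *row* of a block $x$ is $(a(x,\tau_t))_{t\le N}$. The *address* of an edge $f$ is $(\operatorname{leg}(f,\tau_t))_{t\le N}$. Addresses name the regions cut out by the centers, so there are at most $2N+1$ of them. A tree *fits the sample* if the row of every sample block is the address of its incident edge. The lemmas of this section are proved in Appendix I.

When errors are sparse, a short list reveals the coarse shape of an optimal tree exactly.

**LEMMA 1.** *All trees that fit the sample have the same set of addresses. In time $N^{O(1)}$ one can construct such a tree on the sample blocks or find that none exists. For a random list, a given tree of cost $\beta V$ fails to fit with probability at most $4N^2\beta$.*

Random centers also divide a tree evenly, whatever its shape and the sizes of its blocks.

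**LEMMA 2.** *Cut a given tree at the centers of $N$ random triplets. Let $u$ be the mass of the region containing a given edge, and $u_{\max}$ the largest mass of a region. Then*
$$\mathbb Eu\le\frac{60}{N+1},\qquad \mathbb Eu^2\le\frac{7200}{(N+1)^2},\qquad \mathbb Eu_{\max}^2\le\frac{60}{N+1}.$$

**LEMMA 3.** *Every split satisfies $\sum_jV_j\le576\sqrt{u_{\max}}\,V$. Consequently, $N$ random centers leave a random quartet undecided with probability at most $CN^{-1/4}$.*

Let $\hat c_x(f)$ be the fraction of indices $t$ with $x\notin\tau_t$ and $a(x,\tau_t)\ne\operatorname{leg}(f,\tau_t)$. It depends on $f$ only through its address. The second half of the next lemma says that a block with many errors in $T^*$ has many errors in every good tree.

**LEMMA 4.** (a) *For a given tree and block, $\mathbb E\max_f|\hat c_x(f)-c_x(f)|\le CN^{-1/3}$.*

(b) *If $T$ has cost $\beta V$, then $\eta_x\le\eta_x(T)+C\beta^{1/6}$ for every block $x$.*

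These facts allow a proposed split to be checked without solving its parts.

**LEMMA 5.** *For $\alpha$ below an absolute constant, there is a procedure* **audit**$(\alpha)$ *that examines a split with $\alpha^{-O(1)}\log n$ tests. Except with probability $n^{-40}$, the split passes if $\zeta\le\alpha^{10}$ and fails if $\zeta>\alpha$.*

Finally, we need two ways of ending a recursion, one for instances with dense errors and one for instances with few blocks.

**LEMMA 6.** (a) *For $0<\delta\le1/2$, a tree of expected cost at most $\mathrm{OPT}(I)+\delta V$ can be found with $\delta^{-O(1)}m$ tests and $\exp(\delta^{-O(1)})\,m$ further steps.*

(b) *For a positive integer $K$, exhaustive search after $K^2\binom m4$ tests finds a tree whose cost $B$ satisfies $\mathbb EB-\mathrm{OPT}(I)\le4\,\mathbb EB/K$.*

## 4. A ROBUST TREE-STRUCTURING PROCEDURE

The procedure cuts an instance at the centers of $K$ random triplets, called *pivots*, and assigns every block to a region. It cannot afford to find the best position of each block accurately. Instead it locates the block several times by cheap independent searches, and pays for an accurate placement only when they disagree. A block with error rate $\eta_x$ can still be misplaced unnoticed. The harm, however, is essentially proportional to $\eta_x^{3/2}$ rather than to $\eta_x$, and this makes it summable over the levels of the recursion.

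Let $K=\lceil C_0/\varepsilon\rceil$ for a large absolute constant $C_0$. Let $k=\lceil24\ln K\rceil$, and let $D_0$ be the least power of two that is at least $K^8$.

A *search* for $x$ along a list starts with the set $A$ of all addresses and takes the triplets in order. If all addresses in $A$ have the same entry for $\tau$, it skips $\tau$. Otherwise it tests $x$ on $\tau$ and keeps the addresses that agree with the answer. Viewed as a set of edges, $A$ is always one region of the triplets processed so far. A triplet is skipped unless its center is interior to $A$.

**Procedure attempt**$(I,D)$, for $D\ge D_0$:

1. Draw the following lists of random triplets: $L_0$, consisting of $K$ pivots followed by $K^8$ more triplets; $L_1,\dots,L_k$, each of length $D^2$; and $L_*$, of length $D^{12}$. Rows and addresses refer to their concatenation. Each entry of a row is drawn at most once.
2. Obtain the rows of the sample blocks. If no tree fits, reject. Otherwise compute the addresses.
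3. For each block $x$:
   - (a) Search along all of $L_0$, and call the resulting set $Z$.
   - (b) Search separately along each of $L_1,\dots,L_k$. Stop a search early once it has processed at least $K^8$ triplets and its remaining addresses agree on all pivots. *Flag* $x$ if some result is disjoint from $Z$.
   - (c) If $w_x>1$, also test $x$ on all of $L_1$. Flag $x$ if some answer differs from the corresponding entry of every address in $Z$.
   - (d) If $x$ is not flagged, assign it to the pivot region containing $Z$. If it is flagged, test it on all of $L_*$ and assign it to the pivot region of the lexicographically first address minimizing $\hat c_x$ on $L_*$.
4. The assignments define a split at the pivot centers. Accept it if every part has $U_j\le K^{-1/4}U$ and the split passes **audit**$(D^{-25})$.

The row of a sample block is itself an address, so step 3 leaves that block in its own region. Thus the split in step 4 is well defined.

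**LEMMA 7.** *Suppose $\eta\le D^{-260}$. Then* **attempt** *accepts with probability at least $1/2$ and makes $O(m\log^2K+M)+D^{O(1)}\log n$ tests in expectation. Counting the loss as zero upon rejection,*
$$\mathbb E[\text{loss}]\le \frac{C\,\mathrm{OPT}(I)}{D}+\frac CK\sum_{x:\,w_x=1}U\eta_x^{3/2}+n^{-40}V. \tag{6}$$

The main procedure uses the largest precision $D$ that the errors permit and the size of the instance can pay for. Let $c_0>0$ be an absolute constant so small that, for $D\le M^{c_0}$, all the overheads $D^{O(1)}$ of attempts and audits are $O(\sqrt M)$.

**Procedure structure**$(I)$:

1. If $m\le3$, return the unique tree.
2. If $M^{c_0}<D_0$, return the tree of Lemma 6(b).
3. For each power of two $D$ with $D_0\le D\le M^{c_0}$, apply **audit**$(D^{-260})$ to $I$ with no cut nodes. If none passes, return the tree of Lemma 6(a) with $\delta=D_0^{-2600}/K$.
4. Otherwise take the largest $D$ that passed, and repeat **attempt**$(I,D)$ until it accepts. After $\lceil40\log_2n\rceil$ rejections, return an arbitrary tree.
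5. Apply **structure** to the parts and glue the results.

The analysis in Appendix II gives:

**THEOREM 1.** *For every assignment of answers and every $0<\varepsilon\le1/2$,* **structure** *returns a tree $T$ with*
$$\mathbb E\operatorname{cost}(T)\le(1+\varepsilon)\,\mathrm{OPT}+1/n. \tag{7}$$
*Its expected number of tests is $O(n\log n\log(1/\varepsilon))+\varepsilon^{-O(1)}n$. Its expected time is $\varepsilon^{-O(1)}n\log^2n+\exp(\varepsilon^{-O(1)})\,n$.*

Suppose, for example, that the variables do come from a causal tree and that sampling errors in the correlations spoil $E$ tests, in any pattern. Then $\mathrm{OPT}\le E$, and the returned tree differs from the true one on at most $(2+\varepsilon)E+1/n$ quartets in expectation.

Large blocks can serve as a root, or as the two ends of a line.

**COROLLARY.** *The bounds of Theorem 1 also hold for:*

(a) *fitting a rooted binary tree, when each triple has an arbitrary fixed answer naming its closest pair;*

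(b) *fitting a linear order, when each pair has an arbitrary fixed answer naming its earlier member (minimum feedback arc set in tournaments).*

*Proof.* For (a), add a block $r$ of size $n^6$. Answer $xy|zr$ when $x,y$ is the closest pair of $x,y,z$, and answer the other quartets arbitrarily. A tree rooted at $r$ then has cost $n^6$ times its number of violated triples, plus at most $n^4$. Divide (7) by $n^6$.

For (b), add blocks $l,r$ of size $n^6$, and answer $lx|yr$ when $x$ precedes $y$. The other live quartets number at most $n^9$. An order with $b$ violations gives a tree of cost at most $n^{12}b+n^9$, by attaching its elements in turn along a path from $l$ to $r$. Conversely, order the leaves of a tree by their points of attachment to that path, breaking ties arbitrarily. Each violated comparison then accounts for $n^{12}$ violated quartets. Divide (7) by $n^{12}$. ∎

## 5. A MATCHING LOWER BOUND

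A procedure must look for contradictions even when every answer it has seen agrees with one tree. The evidence for moving a leaf may lie at any of about $\log n$ distances from it, and that evidence need not be unanimous. The argument below is in the spirit of lower bounds for computing with noisy queries (Feige *et al.*, 1994).

**THEOREM 2.** *Let $n$ be sufficiently large and $1/n\le\varepsilon\le1/10$. Any randomized procedure that satisfies (7) for every assignment of answers makes $\Omega(n\log n\log(1/\varepsilon))$ tests in expectation on some assignment.*

*Proof.* Let $T$ have the leaves $1,\dots,n$ attached in order along a path, so that $a<b<c<d$ are paired as $ab|cd$. Let $t$ be the expected number of tests when all answers agree with $T$. By (7), the output is then $T$ with probability at least $1-1/n$.

Take $x\in[n/3,n/2]$ and a power of four $\ell\in[4,\sqrt n]$. Let $T'$ result from moving $x$ just past $x+\ell$. The two trees differ exactly on the quartets $\{x,a,y,d\}$ with $a<y<d$ and $x<y\le x+\ell$. Let $H$ be their number. Each $y$ contributes $(y-2)(n-y)=(1+o(1))\,x(n-x)$ of them, so $H=\Omega(n^2)$.

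Let $Q_{x,\ell}$ consist of those quartets with $y>x+\ell/4$. It has $(3/4+o(1))H$ members. A quartet and a choice of $x$ in it determine $y$, and hence $\ell$. So each quartet belongs to at most four of these $\Theta(n\log n)$ sets. Some $Q=Q_{x,\ell}$ therefore receives $s=O(t/(n\log n))$ tests in expectation. We may assume $s\le n$. With probability at least $1/3$, the procedure outputs $T$ after at most $2s$ tests in $Q$.

Now change each answer in $Q$ to that of $T'$, independently with probability $0.9$. If $R$ answers change, then $T$ has cost $R$ and $T'$ has cost $H-R$. Hence $\mathbb E\,\mathrm{OPT}\le0.33H$.

With probability at least $10^{-2s}/3$, the procedure follows a run of the kind just described, sees no change, and outputs $T$. Given such a run, the untested answers remain independent, so the expected excess over OPT is at least
$$\mathbb E[2R-H]\ge1.8(|Q|-2s)-H\ge0.3H.$$
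The excess is never negative. Averaging (7) therefore gives
$$0.1\cdot10^{-2s}H\le0.33\,\varepsilon H+1/n\le0.4\,\varepsilon H.$$
Thus $s\ge\frac12\log_{10}(1/(4\varepsilon))$. ∎

## 6. CONCLUSIONS AND OPEN QUESTIONS

The $n\log n$ test complexity of structuring a causal tree survives when no tree agrees with the evidence. For each $\varepsilon\le1/10$ and all $n$ sufficiently large in terms of $\varepsilon$, the guarantee (7) requires $\Theta(n\log n\log(1/\varepsilon))$ tests. A leaf need not be compared with everything already structured. It is enough to locate it a few times and to investigate when the results conflict.

The result has three limitations. First, the exponents of $1/\varepsilon$ in the linear term are very large, and the procedure as written is not practical. Second, the lower bound concerns expected cost; we have not shown that the factor $\log(1/\varepsilon)$ is needed when success with constant probability is enough. Third, we fit only the topology, using tests that always name a pairing. A fourth answer, declaring that four leaves share one center, is not covered. Nor is a tree with few violated tests guaranteed to support a distribution close to the observed one. Whether similar economy is possible when each quartet is weighted by the strength of its correlations remains open.

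## APPENDIX I: PROPERTIES OF RANDOM TRIPLETS

### I.1. Proof of Lemma 1

Each triplet divides the sample blocks into three nonempty classes according to their answers. Each class and its complement form a bipartition.

We use the theorem of Buneman (1971). A family of bipartitions that includes the trivial ones is the family of edge bipartitions of a leaf-labeled tree, with internal degrees at least three, if and only if any two of them have a pair of disjoint sides. That tree is unique and can be built in polynomial time.

In the tree given by our bipartitions, the three edges arising from one triplet meet at a node of degree three. Hence the fitting trees on the sample blocks are exactly its refinements. Refining other nodes, or attaching further leaves, does not change the set of addresses.

For $s\ne t$, the expected number of blocks $x\in\tau_s$ whose answer on $\tau_t$ disagrees with $T$ is $\sum_x\mu(\tau\ni x)\,\eta_x(T)\le4\beta$, by (1) and (3). Sum over $s$ and $t$. ∎

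### I.2. Proof of Lemma 2

We first show that *in every tree, with any block sizes, some three leaves span a subtree of mass at least $1/20$.*

Draw triplets $\tau,\tau'$ and condition on their union as a multiset. It has at most 20 ordered decompositions into two triplets, all equally likely. It suffices to find one in which the center of $\tau'$ lies on the subtree spanned by $\tau$.

In the subtree spanned by the six elements, start at a branching node and keep moving to the next branching node in any branch holding more than three elements. Multiplicities are at most two, so we end at a node whose branches hold $(2,2,2)$ or $(3,2,1)$ elements.

In the first case, give each triplet one element from each branch. In the second, write the three elements of the largest branch as $y,y',z$, where $y,y'$ are the closest pair (the two copies, if an element is repeated). Give $\tau$ the element $y$, one element of the second branch, and the element of the third. The center of the remaining triplet lies on the path from $y$ to the chosen node. This proves the claim.

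Now fix an edge $f$. Let $d(v)$ be the mass of the path from $f$ to the internal node $v$, including $v$. The set $\{v:d(v)\le s\}$ is connected. If it is nonempty, merge each component hanging from it into one block. The triplets centered in the set are exactly those meeting three of these blocks. By the claim, three of the blocks span at least $1/20$ of the mass of the set. Their span is covered by three paths from $f$, each of mass at most $s$ within the set. Therefore, for the center $v$ of a random triplet,
$$\Pr[d(v)\le s]\le60s.$$

A node $v$ is interior to the region of $f$ with probability $(1-d(v))^N$. Two nodes $v,v'$ are both interior with probability at most $(1-\max(d(v),d(v')))^N$. For $N\ge1$ it follows that
$$\mathbb Eu\le\int_0^1 60s\,N(1-s)^{N-1}ds,\qquad \mathbb Eu^2\le\int_0^1(60s)^2N(1-s)^{N-1}ds.$$
These give the first two bounds, which are trivial for $N=0$.

Finally, the sum of the squared masses of the regions is at most the average, over a random center $v$, of the mass of the region containing a fixed edge at $v$. The third bound thus follows from the first. ∎

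### I.3. Proof of Lemma 3

Let $h_j\le M_3$ be the value of $M_3$ in part $j$. Cap the size of every block of $I$ at $M_3$, so that the total becomes at most $4M_3$. Deleting any three blocks of part $j$ still leaves capped size at least $h_j$, because what remains either is unaffected or contains a capped block.

Root a tree respecting the split at a leaf. Consider the ordered pairs of blocks of $I$ that lie in two different blocks of part $j$, neither containing the root. The products of their capped sizes sum to at least $h_j^2$. The lowest common ancestor of such a pair is interior to region $j$, so no pair is counted for two parts. Hence $\sum_jh_j^2\le16M_3^2$.

Also $\sum_jU_j^2\le u_{\max}U^2$. By (2) and the Cauchy–Schwarz inequality,
$$\sum_jV_j\le6\sum_jU_jh_j\le24\sqrt{u_{\max}}\,UM_3\le576\sqrt{u_{\max}}\,V.$$
The last assertion follows from Lemma 2 and Jensen's inequality. ∎

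### I.4. Proof of Lemma 4

(a) We use the Vapnik–Chervonenkis inequality (Devroye and Lugosi, 2001, Chap. 3). If a family of events has at most $s$ patterns on any $N$ points, then the expected largest deviation of frequency from probability is $O(\sqrt{\log(2s)/N})$. Here $s\le2N+1$.

(b) The cases $\beta=0$ and $\beta>1/16$ are trivial. Otherwise take $N=\lfloor1/(4\sqrt\beta)\rfloor$ random triplets. Since $\eta\le\beta$, both $T$ and $T^*$ fit the sample with probability at least $1/2$. By (a) and Markov's inequality, there is an outcome in which both fit and the deviations for $x$ are at most $CN^{-1/3}$ in both trees.

In that outcome, Lemma 1 provides an edge $f$ of $T^*$ with the address that $x$ has in $T$, and hence with the same $\hat c_x$. So $\eta_x\le c_x(f)\le\eta_x(T)+2CN^{-1/3}$. ∎

### I.5. Proof of Lemma 5

Consider the following trial on an instance. Draw $N$ triplets and a quartet $q$. Obtain the rows of the sample blocks and of the members of $q$, and separately test $q$. The trial succeeds if a tree fits the sample, the four rows are addresses, and these addresses decide $q$ in agreement with its test.

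The failure probability is at least $\eta$. To see this, imagine all rows drawn. If a tree fits the sample, attach every other block whose row is an address to an edge with that address, and attach the rest anywhere. The resulting tree is independent of $q$ and its test, and success implies that it agrees with that test.

Conversely, the trial succeeds whenever all its answers agree with $T^*$ and $q$ is decided in $T^*$. By (1), (3), and Lemmas 1 and 3, it fails with probability at most
$$(4N^2+4N+1)\eta+CN^{-1/4}.$$

To examine a split, draw a quartet. If it is decided, test it and fail upon disagreement. Otherwise run a fresh trial on the part in which it is live. By (5), the failure probability lies between $\zeta$ and $9N^2\zeta+CN^{-1/4}$.

Take $N=\lceil(8C/\alpha)^4\rceil$. For small $\alpha$ and $\zeta\le\alpha^{10}$, the upper bound is at most $\alpha/4$. Repeat $O(\alpha^{-2}\log n)$ times, and pass if the fraction of failures is below $\alpha/2$. Hoeffding's inequality completes the proof. ∎

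### I.6. Proof of Lemma 6

(a) We combine the small skeleton trees of Jiang *et al.* (2001) with the batch argument of Goldreich *et al.* (1998).

Let $S$ be a tree with dummy leaves, and let $z$ label each block by an edge of $S$. If some node of $S$ has at most two of the four labels of $q$ in each branch, the labels determine a pairing. In that case let $\phi_q(z)$ be the probability that the test disagrees with this pairing. Otherwise put $\phi_q(z)=1$. Let $F(z)=\mathbb E_q\phi_q(z)$.

Attaching the blocks to their edges and deleting the dummies gives a tree of cost at most $F(z)V$. By Lemma 3, some $N=O(\delta^{-4})$ triplets leave at most $\delta V$ quartets undecided in $T^*$. Restricting $T^*$ to their members gives a tree $S$ with at most $3N$ leaves. Labeling each block by an edge with its address gives a labeling $z^0$ with $F(z^0)\le\eta+\delta$.

Divide the blocks other than the three largest independently and uniformly into $b=\lceil1/\delta\rceil$ batches. For each batch draw $s=\lceil N/\delta^2\rceil$ triplets, and test every block of the batch on them. Enumerate all choices of:

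- the tree $S$;
- the labels of the three largest blocks;
- for each batch, provisional labels for the members of its triplets.

For each choice, give every block $x$ of a batch the label minimizing the average observed loss on the quartets $\tau\cup\{x\}$. Here $\tau$ runs over the triplets of the batch with their provisional labels, and triplets containing $x$ contribute zero. This produces $\exp(\delta^{-O(1)})$ candidate trees from at most $sm$ tests.

For the analysis, obtain $z^i$ from $z^{i-1}$ by relabeling batch $i$ with this rule, using $z^{i-1}$ for the provisional labels. Then $z^b$ gives one of the candidates. The triplets and answers of batch $i$ are independent of $z^{i-1}$, and there are at most $6N$ labels. So the expected largest error of the averages is at most $\sqrt{6N/s}=O(\delta)$.

Relabeling $x$ alone thus increases $F$ by $O(\delta\lambda_x)$ in expectation, and these $\lambda_x$ sum to $UM_3/V\le24$. The argument for (4) applies to $F$. Two blocks share a batch with probability at most $1/b$, so the interaction terms total at most $18/b$ in expectation. Hence $\mathbb EF(z^b)\le\eta+O(\delta)$.

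Choosing the candidate that does best on $\delta^{-O(1)}$ fresh random quartets adds $O(\delta)$ in expectation. Rescale $\delta$.

(b) Test every quartet $q$ of blocks $K^2$ times, and choose a tree minimizing the estimated cost. Let $\Delta_q$ be the largest error among the three answer frequencies. Let $1-s_q$ be the largest of the three answer probabilities, and put $w_q=V\nu(q)$. Then $\mathbb E\Delta_q^2\le2s_q/K^2$ and $\sum_qw_qs_q\le\mathrm{OPT}(I)$.

The excess cost is at most $\sum2w_q\Delta_q$, summed over the quartets where the chosen tree and $T^*$ differ. These have total weight at most $B+\mathrm{OPT}(I)$. Since $2\Delta_q\le1/K+K\Delta_q^2$, the expected excess is at most
$$\frac{\mathbb EB+3\,\mathrm{OPT}(I)}{K}\le\frac{4\,\mathbb EB}{K}.\qquad∎$$

## APPENDIX II: ANALYSIS OF THE STRUCTURING PROCEDURE

### II.1. One attempt: proof of Lemma 7

Imagine that all rows are drawn in advance. The *ideal run* performs step 3 with the addresses of $T^*$. By Lemma 1, it coincides with the actual run whenever $T^*$ fits the sample. There are at most $2D^{12}$ triplets, so
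$$\Pr[T^*\text{ does not fit}]\le16D^{24}\eta. \tag{8}$$
We first study the ideal run, without conditioning on this event. An answer is *wrong* if it disagrees with $T^*$.

Let $X$ be the set of blocks assigned outside their own pivot regions. The lists $L_0,\dots,L_k$ contain at most $3D^3$ triplets. A block with no wrong answer on them is neither flagged nor in $X$. Hence
$$\Pr[x\text{ is flagged or in }X]\le3D^3\eta_x,\qquad \mathbb E\lambda(X)\le12D^3\eta. \tag{9}$$
Let $r_x\ge0$ be the minimum of $c_x(f)-\eta_x$ over the edges of the region assigned to $x$. It is zero for $x\notin X$.

*Flagged blocks.* Flagging depends only on $L_0,\dots,L_k$ and their answers, and so is independent of $L_*$ and its answers. By Lemma 4(a) and (9),
$$\mathbb E[r_x;\ x\text{ flagged}]\le3D^3\eta_x\cdot CD^{-4}=O(\eta_x/D). \tag{10}$$

*Unflagged blocks.* The set $Z$ lies in a wrong pivot region with probability at most $K\eta_x$, and this event is determined by the pivots and their answers. Condition on $L_0$ and its answers, and suppose that the event occurs.

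Let $f$ be the edge of $Z$ nearest to $x$, and let $P$ be the set of internal nodes between $x$ and $f$. A triplet with its answer is *for* $Z$ if its center is in $P$ and the answer names the branch containing $Z$. It is *against* $Z$ if its center is in $P$ and the answer names another branch. Denote the probabilities of these two events by $b$ and $g$, respectively.

Moving $x$ to $f$ changes its leg only for triplets centered in $P$, so $0\le c_x(f)-\eta_x\le g-b$. Thus $b\le g$, and $r_x\le g$ if $x$ is unflagged. Let $p$ be the conditional probability that $x$ is unflagged. We may assume $g>0$, and we bound $gp$ in three ways.

(i) If $w_x>1$, any triplet against $Z$ in $L_1$ raises the flag. So $gp\le g(1-g)^{D^2}\le D^{-2}$.

(ii) Consider the first triplet of $L_1$ that is wrong or against $Z$, and suppose that it is against $Z$. Until then the search retains the edge of $x$. If the search has already stopped, its result lies in the pivot region of $x$ and misses $Z$. Otherwise, after this triplet is tested or skipped, $A$ lies in a branch not containing $Z$. In both cases $x$ is flagged. Therefore $p\le\eta_x/g+(1-g)^{D^2}$, and
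$$gp\le\eta_x+D^{-2}.$$

(iii) Let $u$ be the mass of $Z$, and suppose $g\ge\max(u,2K^{-8})$. In $L_i$, consider the first triplet whose center is in $P$ or interior to $Z$. With probability at least
$$\frac{g}{g+b+u}-(1-g)^{K^8}\ge\frac13-e^{-2}>\frac16,$$
it occurs among the first $K^8$ triplets and is against $Z$.

If $A$ still meets $Z$ at that moment, then all of $P$ is interior to $A$, because no earlier center lies in $P$ or in the interior of $Z$. So the triplet is not skipped, and its answer excludes $Z$. The $k$ lists are independent, and hence $p\le(5/6)^k\le K^{-4}$. It follows that, for every $g$,
$$gp\le u+2K^{-8}+K^{-4}.$$
Now $u$ is at most the largest mass of a region cut out by the last $K^8$ triplets of $L_0$. These are independent of the pivots and their answers. Averaging over them with Lemma 2 bounds the right side by $11K^{-4}$.

For a singleton we combine (ii) and (iii), using $\min(\eta_x,11K^{-4})\le4K^{-2}\sqrt{\eta_x}$. For a larger block we use (i). Multiplying by $K\eta_x$ and adding (10),
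$$\mathbb Er_x\le\frac{C\eta_x}{D}+\frac4K\,\eta_x^{3/2}\,\mathbf 1[w_x=1]. \tag{11}$$

*The loss.* Call the attempt *good* if $T^*$ fits the sample and $\lambda(X)\le D^{-4}$. By (8) and (9), it is not good with probability at most $CD^{24}\eta$.

When $T^*$ fits, no sample block is in $X$. Moving each $x\in X$ to its best edge in its assigned region then turns $T^*$ into a tree respecting the split. By (4), a good attempt has loss at most
$$V\Bigl(\sum_x\lambda_xr_x+2D^{-4}\lambda(X)\Bigr).$$
This quantity is nonnegative in every outcome, so we may take its unconditional expectation. By (3), (9), and (11), that expectation is bounded by the first two terms of (6).

An accepted attempt that is not good has loss at most $D^{-25}V$, unless the audit errs. Such attempts contribute at most $C\eta V/D+n^{-40}V$. This proves (6).

*Acceptance.* Since $\eta\le D^{-260}$ and $K$ is large, (8), (9), and Lemma 2 show that the following hold together with probability at least $3/4$:

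- $T^*$ fits the sample;
- $\lambda(X)\le D^{-251}$;
- every pivot region of $T^*$ has mass at most $K^{-1/4}/2$.

Only triplets and quartets meeting $X$ are affected by the moves. By (1), every part then has $U_j/U\le K^{-1/4}/2+\lambda(X)\le K^{-1/4}$. Likewise $\zeta\le\eta+\lambda(X)\le D^{-250}$. The attempt therefore accepts unless the audit errs.

*Number of tests.* Consider a search in which no answer is wrong. By Lemma 2, its $t$th triplet causes a test with probability at most $60/t$. In step 3(b), a test at a time $t>K^8$ also requires a pivot center interior to $A$. The pivots are independent of the list, so this has probability at most $7200K/t^2$. Each search thus makes $O(\log K)$ tests in expectation, and the $k+1$ searches make $O(\log^2K)$.

By (2) and (3), the expected number of blocks with a wrong answer on $L_0,\dots,L_k$ is at most
$$3D^3\sum_x\eta_x\le12D^3\eta V/U\le72D^3\eta M.$$
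Each of them takes $O(D^{12})$ tests and $O(D^{24})$ steps, for an expected total of $O(M)$. By (8), runs in which $T^*$ does not fit contribute $O(m)$.

Step 2 and the audit take $D^{O(1)}\log n$ tests. So does step 3(c). Indeed, a split adds at most $K$ nonsingleton blocks to a part, and the recursion has depth $O(\log n)$ because $U$ decreases geometrically. ∎

### II.2. The shape of the recursion

We consider only instances with at least four blocks. There are at most $2n$ of them: each split fixes a new internal node of the output, and the unsplit instances occupy disjoint sets of internal nodes. For large $K$, step 4 of **attempt** and Lemma 3 ensure that every accepted split satisfies
$$U_j\le K^{-1/4}U\le U/24,\qquad \sum_jV_j\le V/2. \tag{12}$$

**LEMMA 8.** *Along any branch of the recursion, $M$ at least halves every two levels. Moreover, $\sum_IM_I=O(n\log n)$ and $\sum_I\sqrt{M_I}=O(n)$.*

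*Proof.* Use primes for a part and double primes for a part of that part. By (2) and (12), $M_1'M_2'\le M_1M_2/4$.

Suppose the two largest blocks stay apart. Then the second largest size does not decrease, that is, $M_1'-M_2'\ge M_1-M_2$. So $M_2'>M_2/2$ would imply $M_1'>M_1/2$, a contradiction.

Suppose instead that they are merged. Then $M_1'\le M_2$, and
$$(M_2'')^2\le M_1''M_2''\le M_1'M_2'/4\le M_2^2/4.$$
This proves the first assertion.

The instances with $s\le M<2s$ therefore fall into two families, in each of which no member descends from another. The members of one family occupy disjoint connected sets of internal nodes of the output. Root the output at a leaf, and let the parent of a set be the first other set on its way to the root.

If a set has at most one child, discard the blocks of its instance that contain the root and the child. At least $s$ leaves remain, and each of them meets this set first on its way to the root. There are thus at most $n/s+2$ such sets, the 2 allowing for the large initial blocks. Sets with two or more children are fewer than those with none.

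Since $M\le n$, there are $O(n/s)$ instances with $s\le M<2s$. Sum over powers of two $s$. ∎

### II.3. Proof of Theorem 1: the cost

Let $T$ be the output. It induces a tree $T_I$ on every instance of the recursion. Write its cost as $B_I=\beta_IV_I$, and note that $\beta_I\ge\eta_I$. By (5),
$$\operatorname{cost}(T)-\mathrm{OPT}=\sum_{I\text{ split}}\text{loss}_I+\sum_{I\text{ unsplit}}\bigl(B_I-\mathrm{OPT}(I)\bigr). \tag{13}$$

Each of the at most $2n$ terms is at most $V_I\le n^{14}$. In one call, the probability that an audit errs or that all attempts are rejected is $O(n^{-40}\log n)$. These events, and the last term of (6), contribute at most $n^{-2}$ to the expectation of (13). We omit them below.

An instance ending in step 3 has $\eta>D_0^{-2600}$, so $\delta V\le\mathrm{OPT}(I)/K$. The unsplit instances have disjoint sets of live quartets. By Lemma 6, the second sum in (13) therefore has expectation at most $4\,\mathbb E\operatorname{cost}(T)/K$.

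In step 4 we have $\eta\le D^{-260}$, and the expected number of attempts is at most two. Apply Lemma 7 conditionally on the history before the attempts of each call. The first sum in (13) then has expectation at most
$$C\,\mathbb E\sum_I\Bigl(\frac{\mathrm{OPT}(I)}{D_I}+\frac1K\sum_{x:\,w_x=1}U_I\,\eta_x^{3/2}\Bigr), \tag{14}$$
where $I$ runs over the instances reaching step 4. We bound the sum inside this expectation for each outcome separately, in terms of $T$.

By the maximality of $D_I$, either $2D_I>M_I^{c_0}$ or $\eta_I>(2D_I)^{-2600}$. Also $D_I\ge K^2$. With $\theta=\min(c_0/2,1/5200)$, it follows that
$$\frac1{D_I}\le\frac1{K\sqrt{D_I}}\le\frac2K\bigl(M_I^{-\theta}+\beta_I^{\theta}\bigr).$$

By Lemma 4(b), each block satisfies $\eta_x\le2\eta_x(T_I)$ or $\eta_x\le C\beta_I^{1/6}$. Hence
$$\eta_x^{3/2}\le3\,\eta_x(T_I)^{3/2}+C\beta_I^{1/12}\eta_x.$$
Using (3), the sum in (14) is at most $C(\Sigma_1+\Sigma_2+\Sigma_3)/K$, where
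$$\Sigma_1=\sum_IB_IM_I^{-\theta},\qquad \Sigma_2=\sum_IV_I\beta_I^{1+\theta},\qquad \Sigma_3=\sum_I\sum_{x:\,w_x=1}U_I\,\eta_x(T_I)^{3/2}.$$
Each of these is $O(\operatorname{cost}(T))$, as follows.

*The sum $\Sigma_1$.* The instances in which a given violated quartet is live lie on one branch of the recursion. Along it, $\sum M_I^{-\theta}=O(1)$ by Lemma 8.

*The sum $\Sigma_2$.* Fix $s\in(0,1]$. The topmost instances with $\beta_I\ge s$ have disjoint sets of live quartets, so their $V_I$ total at most $\operatorname{cost}(T)/s$. By (12), including all their descendants at most doubles this total. Summing over $s=1,\frac12,\frac14,\dots$ gives
$$\Sigma_2\le\sum_s(2s)^{1+\theta}\,\frac{2\operatorname{cost}(T)}{s}=O(\operatorname{cost}(T)).$$

*The sum $\Sigma_3$.* Let $b_x$ be the number of quartets that contain the leaf $x$ and are violated by $T$. A block formed at a cut node has at least two leaves. So the instances having $\{x\}$ as a block lie on one branch, along which $U_I$ decreases geometrically. In each of them, $\eta_x(T_I)\le\min(1,b_x/U_I)$. The contribution of $x$ is at most
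$$\sum_I\min\bigl(U_I,\ b_x^{3/2}U_I^{-1/2}\bigr)=O(b_x),$$
and $\sum_xb_x\le4\operatorname{cost}(T)$.

Altogether,
$$\mathbb E\operatorname{cost}(T)-\mathrm{OPT}\le\frac CK\,\mathbb E\operatorname{cost}(T)+n^{-2},$$
with $C$ independent of $K$. Taking $C_0\ge2C$ gives (7).

### II.4. Proof of Theorem 1: tests and time

By (12), splitting occurs on $O(\log n/\log K)$ levels. An instance with $m$ blocks occupies $m-2$ internal nodes of the output. So $\sum m=O(n)$ on each level, and also over all unsplit instances.

By Lemma 7 and the choice of $c_0$, the audits and attempts of one call make $O(m\log^2K+M+\sqrt M\log n)$ tests in expectation, the first two terms arising only in step 4. The first term sums to $O(n\log n\log K)$. The other two sum to $O(n\log n)$ by Lemma 8. The applications of Lemma 6 add $K^{O(1)}n$ tests. Erring audits are too rare to affect these bounds, since the number of attempts is capped.

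It remains to count the other steps. A random triplet or quartet is drawn in time $O(\log n)$ by binary search in tables of the elementary symmetric sums of suffixes of the sizes. These tables take $O(m)$ time to prepare. A uniform member of a block is drawn in time $O(\log n)$ by descending through the mergers that formed it, with a constant-time weighted choice at each. The tables for these choices, and the parts themselves, take $K^{O(1)}m$ time per attempt.

The searches of an attempt are compiled into decision trees, and the intersections of their possible results are tabulated, in time $D^{O(1)}$. They then take constant time per test. Adding the enumerations of Lemma 6 gives expected time $K^{O(1)}n\log^2n+\exp(K^{O(1)})\,n$. ∎
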